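\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Papprox}{\overset{P}{\approx}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\MSE}{MSE}

\title{The exact risks of reference panel-based estimators\\
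with blocked or tapered LD matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polygenic scores are often fitted to summary statistics, with a linkage disequilibrium (LD) matrix taken from a reference panel. Su, Sun, Yang and Zhao (2024) characterized the $L_1$ and $L_2$ regularized estimators when this matrix is the full sample covariance and the panel size $n_w$ is proportional to the number $p$ of variants. In practice the matrix is cut into blocks or tapered, and $p$ is far larger than $n_w$. We extend the characterization to every positive semidefinite mask and every convex penalty. The two scalar parameters of the state evolution become two $p\times p$ matrices. For strongly convex penalties and LD windows of size $O(n_w)$, we prove a finite-sample Wasserstein bound that vanishes when $p=o(n_w^2)$, and we show that this range cannot be enlarged. For general convex penalties in the proportional regime, the characterization holds if the fixed point equations have a bounded solution, and otherwise the estimator diverges or does not exist. For the Lasso this gives a critical panel size, below which the earlier theorem is false.
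\end{abstract}

\section{Introduction}

Genome-wide association studies usually release the marginal statistics $X^\top y/n_x$ and withhold the genotypes $X\in\R^{n_x\times p}$. A penalized regression can still be fitted if $X^\top X/n_x$ is replaced by a linkage disequilibrium (LD) matrix computed from an independent panel $W\in\R^{n_w\times p}$. Li, Cai and Li \cite{LCL} found the minimax rates of this problem for sparse signals. Zhao, Zheng and Zhu \cite{ZZZ} used random matrix theory to obtain exact risks of ridge estimators, including blockwise ones. The work closest to ours is that of Su, Sun, Yang and Zhao \cite{SSYZ}. Their main result, Theorem~3, states that the Lasso built on $W^\top W/n_w$ behaves like a proximal map of a Gaussian vector with two scalar parameters. It parallels the theory of the ordinary Lasso \cite{BM,CMW} and assumes $p\asymp n_x\asymp n_w$.

The methods in use do not work with $W^\top W/n_w$ itself. The lassosum \cite{Mak}, which is the method run in the data analysis of \cite{SSYZ}, keeps only the entries inside LD blocks. The estimator of Wen and Stephens \cite{WS} damps each entry exponentially in the genetic distance. Both multiply the sample covariance entrywise by a fixed matrix, called a mask. Masking is what allows 503 individuals to serve as a panel for 461,488 variants. This leads to two questions.
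\begin{quote}\itshape
What is the exact risk of a regularized estimator built on a masked LD matrix? How small can the panel be before the risk formula fails?
\end{quote}

For a mask of rank $k$, the panel acts on $k$ vectors at once. When $k$ is fixed, the natural tools are matrix approximate message passing \cite[Theorem~2]{SSYZ} and the recent min-max theorem for matrix variables \cite{MCGMT}. A taper, however, has rank $p$, and the number of LD blocks grows with $p$. Bounds for masked sample covariances \cite{LV} show that the panel noise is negligible when the window is much smaller than $n_w$, but they do not determine its effect when the two are comparable. To our knowledge, no exact risk is known there for a nonlinear estimator with a general mask.

We make three contributions, summarized in Table~\ref{tab}. First, we give fixed point equations for an arbitrary mask and convex penalty, and prove that they have at most one solution. For strongly convex penalties they describe the estimator whenever the window is $O(n_w)$ and $p=o(n_w^2)$ (Theorem~\ref{thm:strong}). This range of $p$ is optimal (Proposition~\ref{prop:sharp}). Second, in the regime of \cite{SSYZ} we remove strong convexity for every mask, and identify exactly when the characterization holds (Theorem~\ref{thm:convex}). We do not need Conditions~5--7 of \cite{SSYZ} on the existence and exchange of limits, and the panel may come from a different population. Third, we correct Theorem~3 of \cite{SSYZ}. It is stated for all $\lambda>0$, but it requires a panel larger than an explicit critical size, and it fails for small $\lambda$ whenever $\lim p/n_w>1$ (Proposition~\ref{prop:critical}).

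\begin{table}[ht]
\centering
\caption{Exact characterizations of reference panel-based estimators.}\label{tab}
\begin{tabular}{llll}
 & Mask & Penalty & Dimension\\ \hline
\cite{ZZZ} & none or blocks & $L_2$ & $p\asymp n_w$\\
\cite{SSYZ} & none & $L_1$ or $L_2$ & $p\asymp n_w$\\ \hline
Theorem~\ref{thm:strong} & any, window $O(n_w)$ & strongly convex & $p=o(n_w^2)$\\
Corollary~\ref{cor:block} (risks) & blocks of size $O(n_w)$ & strongly convex, additive & any $p/n_w$\\
Theorem~\ref{thm:convex} & any & convex & $p\asymp n_w$\\ \hline
\end{tabular}
\end{table}

The proofs draw on several existing ideas. We interpolate between a Gaussian matrix and a self-consistent surrogate, as Bandeira, Boedihardjo and van Handel \cite{BBvH} do for spectral statistics. The parameters adapt along the path, in the spirit of Barbier and Macris \cite{BaM}. For a quadratic penalty, one of our equations is a matrix Dyson equation \cite{HRS}. That state evolution equations are the optimality conditions of a convex problem over random vectors is used, for example, in \cite{AMS}. To remove strong convexity we combine the second-order Stein formula of Bellec and Zhang \cite{BZ} with derivative formulas like those of \cite{BS}. Bellec \cite{Bel} gives a related boundedness criterion for the ordinary Lasso.

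\paragraph{Paper overview}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:iso} treats isotropic features, and Section~\ref{sec:general} a general covariance. Section~\ref{sec:L1} covers the $L_1$ penalty and other penalties without strong convexity. Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\paragraph{Notation}
We write $\|\cdot\|$ and $\ip{\cdot,\cdot}$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_\op$ for the operator norm. Further, $\ip{x,y}_A=x^\top Ay$, $\|x\|_A^2=\ip{x,x}_A$, and $\circ$ is the entrywise product. The distance $\cW_2(x,y)$ is the infimum of $(\E\|x-y\|^2)^{1/2}$ over all couplings of the laws of $x$ and $y$. A function $\phi$ is pseudo-Lipschitz at scale $r$ if $|\phi(x)-\phi(y)|\le(r+\|x\|+\|y\|)\|x-y\|$. The relation $a\Papprox b$ means that $a-b\to0$ in probability.

\section{Reference panel-based estimators}\label{sec:model}

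\subsection{The model}
The training data satisfy $y=X\beta_0+\epsilon$. We treat $\beta_0$ and $\epsilon$ as deterministic. If they are random and independent of the genotypes, our results apply conditionally on them. Put
\[
\hat s=X^\top y/n_x,\qquad \sigma_y^2=\|\beta_0\|_{\Sigma_x}^2+\|\epsilon\|^2/n_x,
\]
where $\Sigma_x$ is the covariance in the training population. We assume $\sigma_y>0$ and fix a constant $\kappa\ge1$.

\begin{condition}[Genetic data]\label{c:data}
The matrices $X$ and $W$ are independent, with i.i.d.\ rows $N(0,\Sigma_x)$ and $N(0,\Sigma)$, respectively. Both covariances are positive definite, with operator norm at most $\kappa$.
\end{condition}

\begin{definition}[Mask]
A mask is a positive semidefinite matrix $M\in\R^{p\times p}$ with unit diagonal.
\end{definition}

The setting of \cite{SSYZ} is $M=\one\one^\top$ and $\Sigma_x=\Sigma$. A block mask is block diagonal with all-ones blocks. An exponential taper has entries $e^{-|d_j-d_k|}$, where $d_j$ is a scaled map position. In each case $\|M\|_\op$ measures the number of variants in a window. We assume no relation between $M$ and $\Sigma$.

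\begin{condition}[Window size]\label{c:window}
$\|M\|_\op\le\kappa n_w$.
\end{condition}

\begin{condition}[Penalty]\label{c:pen}
The function $f:\R^p\to[0,\infty]$ is lower semicontinuous, $f(0)=0$, and $f-\mu\|\cdot\|^2/2$ is convex for some $\mu\ge0$.
\end{condition}

The last condition corresponds to Conditions~1--4 of \cite{SSYZ} and is used only in Section~\ref{sec:L1}. It implies Condition~\ref{c:window} for every mask, because $\|M\|_\op\le\tr M=p$.

\begin{condition}[Proportional regime]\label{c:prop}
As $p\to\infty$, the quantities $p/n_x$, $p/n_w$, $\|\beta_0\|$, $\sigma_y$ and all eigenvalues of $\Sigma$ and $\Sigma_x$ stay in $[1/\kappa,\kappa]$.
\end{condition}

\subsection{Estimators and risk measures}
We study
\begin{equation}\label{eq:est}
\hat\beta\in\arg\min_{\beta\in\R^p}\Big\{\frac1{2n_w}\beta^\top(M\circ W^\top W)\beta-\ip{\hat s,\beta}+f(\beta)\Big\}.
\end{equation}
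The main example is the elastic net
\begin{equation}\label{eq:enet}
f(\beta)=\lambda p^{-1/2}\|\beta\|_1+\mu\|\beta\|^2/2 .
\end{equation}
With a block mask this is the lassosum, up to rescaling and standardization of the columns. The risks are the mean squared error and the out-of-sample $R^2$ in a test population with heritability $h_s^2$:
\[
\MSE(\beta)=\|\beta-\beta_0\|_{\Sigma_x}^2,\qquad
A^2(\beta)=h_s^2\,\frac{\ip{\beta_0,\beta}_{\Sigma_x}^2}{\|\beta_0\|_{\Sigma_x}^2\|\beta\|_{\Sigma_x}^2}.
\]

\section{Masked estimators with isotropic features}\label{sec:iso}

Let $\Sigma=\Sigma_x=I$, let $f$ be as in \eqref{eq:enet}, and let $\eta_{\rm soft}(x,\theta)=\mathrm{sign}(x)(|x|-\theta)_+$. Each variant has its own curvature $a_j>0$ and noise level $\tau_j>0$. With $z_j\sim N(0,1)$, set
\[
\beta_j^*=\frac{\eta_{\rm soft}(\beta_{0,j}+\tau_jz_j,\lambda/\sqrt p)}{a_j+\mu},\qquad
N=M\Big\{I+\frac1{n_w}\diag\Big(\frac{\PP(\beta_j^*\ne0)}{a_j+\mu}\Big)M\Big\}^{-1}.
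\]
The fixed point equations are
\begin{equation}\label{eq:iso}
a_j=N_{jj},\qquad \tau_j^2=\frac{\sigma_y^2}{n_x}+\frac1{n_w}\sum_{k=1}^pN_{jk}^2\,\E(\beta_k^*)^2,\qquad 1\le j\le p.
\end{equation}

\begin{theorem}\label{thm:iso}
Fix $\mu>0$ and assume Conditions~\ref{c:data} and~\ref{c:window}. Then \eqref{eq:iso} has a unique solution. If $p\to\infty$, $\sigma_y=O(1)$, $p=O(n_x)$ and $p=o(n_w^2)$, then
$\MSE(\hat\beta)\Papprox\sum_j\E(\beta_j^*-\beta_{0,j})^2$.
\end{theorem}

Without a mask, all entries of $N$ are equal, so every fitted effect adds the same noise to every variant. With a mask, variant $k$ adds noise to variant $j$ with weight $N_{jk}^2$. Theorem~\ref{thm:iso} is the case $\Sigma=\Sigma_x=I$ of Proposition~\ref{prop:fp} and Theorem~\ref{thm:strong} below, where only the diagonals of $Q$ and $J$ enter \eqref{eq:N}.

\section{Masked estimators with general $\Sigma$}\label{sec:general}

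\subsection{Existence of a unique solution to the fixed point equations}\label{sec:fp}

For a positive semidefinite matrix $H$ with $H+\mu I\succ0$, define
\[
\eta_H(x)=\arg\min_\beta\big\{\tfrac12\beta^\top H\beta-\ip{x,\beta}+f(\beta)\big\}.
\]
Given positive semidefinite $p\times p$ matrices $Q$ and $J$, put
\begin{equation}\label{eq:N}
N=M\Big\{I+\frac{(\Sigma\circ J)M}{n_w}\Big\}^{-1},\qquad
\Gamma=\Sigma\circ N,\qquad
\Xi=\frac{\Sigma\circ\{N(\Sigma\circ Q)N\}}{n_w}.
\end{equation}
The matrix $N$ equals $M^{1/2}\{I+M^{1/2}(\Sigma\circ J)M^{1/2}/n_w\}^{-1}M^{1/2}$, so it dominates a positive multiple of $M$. Since $\Sigma\circ M\succeq\lambda_{\min}(\Sigma)I$, we have $\Gamma\succ0$. The Gaussian model is
\[
\beta^*=\eta_\Gamma(s+\xi),\qquad s\sim N(\Sigma_x\beta_0,\ \sigma_y^2\Sigma_x/n_x),\qquad \xi\sim N(0,\Xi),
\]
with $s$ and $\xi$ independent. The fixed point equations are
\begin{equation}\label{eq:fp}
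Q=\E\,\beta^*\beta^{*\top},\qquad J=\E\,\nabla\eta_\Gamma(s+\xi).
\end{equation}
Thus a finite panel shrinks the mask from $M$ to $N$ and adds the noise $\xi$ to the summary statistics.

\begin{proposition}\label{prop:fp}
Under Conditions~\ref{c:data} and~\ref{c:pen}, the equations \eqref{eq:fp} have at most one solution. If $\mu>0$, they have exactly one.
\end{proposition}

From now on, $\beta^*$ refers to this solution.

\subsection{Non-asymptotic results}\label{sec:nonasy}
Let
\[
r^2=\sigma_y^2\Big(1+\frac p{n_x}\Big),\qquad \delta=\frac{\sqrt{p+n_w}}{n_w}+\frac1{n_x}.
\]

\begin{theorem}\label{thm:strong}
Assume Conditions~\ref{c:data}--\ref{c:pen} with $\mu>0$. There is $C=C(\kappa,\mu)$ such that, for all $p$, $n_x$ and $n_w$,
\[
\cW_2^2(\hat\beta,\beta^*)\le Cr^2\delta .
\]
Moreover, $\E|\phi(\hat\beta)-\E\phi(\beta^*)|\le Cr^2\sqrt\delta$ for every $\phi$ that is pseudo-Lipschitz at scale $r$.
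\end{theorem}

The constant does not involve the smallest eigenvalue of either covariance. Suppose that $r=O(1)$ and $\delta\to0$. Taking $\phi$ proportional to $\|\beta\|_{\Sigma_x}^2$ and to $\ip{\beta_0,\beta}_{\Sigma_x}$ gives
\begin{equation}\label{eq:risks}
\MSE(\hat\beta)\Papprox\E\|\beta^*-\beta_0\|_{\Sigma_x}^2,\qquad
A^2(\hat\beta)\Papprox h_s^2\frac{\ip{\beta_0,\E\beta^*}_{\Sigma_x}^2}{\|\beta_0\|_{\Sigma_x}^2\,\E\|\beta^*\|_{\Sigma_x}^2}.
\end{equation}
Here and below, the second relation is asserted when its denominator stays away from zero. The next result shows that the requirement $p=o(n_w^2)$ is needed.

\begin{proposition}\label{prop:sharp}
There are instances satisfying Conditions~\ref{c:data}--\ref{c:pen} with $\kappa=2$, $\mu=1$, $r^2\le2$, $p=(n_w+1)^2$ and $n_x=p^2$, for which $\liminf_{n_w\to\infty}\cW_2(\hat\beta,\beta^*)>0$.
\end{proposition}

\subsection{A case study of LD blocks}\label{sec:block}
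The penalty in Proposition~\ref{prop:sharp} links different blocks. For additive penalties, the risk formulas need no relation between $p$ and $n_w$.

\begin{corollary}\label{cor:block}
Assume Conditions~\ref{c:data}--\ref{c:pen} with $\mu>0$. Let $M$ be a block mask, and let $f(\beta)=\sum_bf_b(\beta_b)$ be additive over its blocks. Then $\Gamma$ is block diagonal, and
\begin{equation}\label{eq:block}
\Gamma_{bb}=a_b\Sigma_{bb},\qquad \frac1{a_b}=1+\frac{\tr(\Sigma_{bb}J_{bb})}{n_w},\qquad
\Xi_{bc}=\frac{a_ba_c\,\E(\beta_b^{*\top}\Sigma_{bc}\beta_c^*)}{n_w}\,\Sigma_{bc}.
\end{equation}
If also $\max_b\sum_c\|(\Sigma_x)_{bc}\|_\op\le\kappa$, then for $\phi(\beta)=\|\beta\|_{\Sigma_x}^2$ and for $\phi(\beta)=\ip{\beta_0,\beta}_{\Sigma_x}$,
\[
\E|\phi(\hat\beta)-\E\phi(\beta^*)|\le C(\kappa,\mu)\,r^2\,(n_w^{-1/4}+n_x^{-1/2}).
\]
\end{corollary}

This gives the exact risks of the lassosum even when the block boundaries cut through LD. The blocks are fitted separately, but their panel errors are correlated through $\Xi_{bc}$, and this correlation enters the risks.

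\section{$L_1$ regularized estimators and general convex penalties}\label{sec:L1}

\subsection{Asymptotic results}
When $\mu=0$, neither \eqref{eq:est} nor \eqref{eq:fp} need have a solution. Put $\varrho=(\E\|\beta^*\|^2)^{1/2}$ if \eqref{eq:fp} has a solution, and $\varrho=\infty$ otherwise.

\begin{theorem}\label{thm:convex}
Assume Conditions~\ref{c:data}, \ref{c:pen} and~\ref{c:prop}, with any sequence of masks and with $\mu=0$ allowed.
\begin{enumerate}
\item[(a)] If $\limsup\varrho<\infty$, then \eqref{eq:est} has a unique minimizer with probability tending to one, and
\[
\phi_p(\hat\beta)\Papprox\E\phi_p(\beta^*)
\]
for every sequence of functions $\phi_p$ that are pseudo-Lipschitz at scale $1$. In particular, \eqref{eq:risks} holds.
\item[(b)] If $\varrho\to\infty$, then for every $R$ the probability that \eqref{eq:est} has a minimizer of norm at most $R$ tends to zero.
\end{enumerate}
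\end{theorem}

Every sequence of instances has a subsequence of one of these two types. Hence the estimator is bounded in probability if and only if $\limsup\varrho<\infty$.

\subsection{The critical panel size}
We now specialize to the setting of \cite{SSYZ}: $M=\one\one^\top$, $\Sigma_x=\Sigma$ and $f=\lambda p^{-1/2}\|\cdot\|_1$. With $Z\sim N(0,I)$ independent of $s$, define
\[
g(\tau)=\big\{\E\|\eta_\Sigma(s+\tau\Sigma^{1/2}Z)\|_\Sigma^2\big\}^{1/2},\qquad
n_c(\lambda)=\inf_{\tau>0}g(\tau)^2/\tau^2 .
\]
The second expression is analogous to the formula for the statistical dimension of a descent cone \cite{ALMT}.

\begin{proposition}\label{prop:critical}
In this setting \eqref{eq:fp} has a solution if and only if $n_w>n_c(\lambda)$. The solution has $\Gamma=a\Sigma$ and $\Xi=\tau^2\Sigma$, where
\begin{equation}\label{eq:scalar}
g(\tau)=\sqrt{n_w}\,\tau,\qquad a=1-g'(\tau)/\sqrt{n_w}>0 .
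\end{equation}
Under Condition~\ref{c:prop}, Theorem~\ref{thm:convex}(a) applies if $\liminf n_w/n_c(\lambda)>1$, and Theorem~\ref{thm:convex}(b) applies if $n_w\le n_c(\lambda)$. Finally,
\[
p\,(1-\lambda/\lambda_0)_+^2\le n_c(\lambda)\le p,\qquad \lambda_0^2=\lambda_{\min}(\Sigma)\,\sigma_y^2\,p/n_x .
\]
\end{proposition}

Substituting $1+b_*=1/a$ and $\tau_*^2=p(\sigma_y^2/n_x+\tau^2)/a^2$ turns \eqref{eq:scalar} into the state evolution equations of \cite{SSYZ}, before their passage to the limit. We therefore recover their Theorem~3 above the critical size. If $\lim p/n_w>1$ and $\lambda$ is a small enough constant, then $n_w<n_c(\lambda)$ and that theorem fails.

\begin{remark}
The failure can be seen directly. Let $v$ be the projection of $\hat s$ on $\ker W$. For $c>0$, the objective at $cv$ is at most $-c\|v\|(\|v\|-\lambda)$. When $\Sigma=I$ and $p>n_w$, we have $\|v\|^2\Papprox(1-n_w/p)\|\hat s\|^2$, so for small $\lambda$ the objective is unbounded below. The boundedness argument in \cite{SSYZ} bounds $\|Wv\|/\|v\|$ below by the smallest nonzero singular value of $W$, which is not valid on $\ker W$.
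\end{remark}

\section{Discussion}\label{sec:disc}
The equations \eqref{eq:fp} give the risk as a function of the mask as well as the penalty, so they can be used to compare block boundaries and taper lengths. Some restrictions remain. As in \cite{SSYZ}, the genotypes are Gaussian and the panel is independent of the training data. Hard banding is not covered, because its mask is not positive semidefinite. We do not claim that the rate in Theorem~\ref{thm:strong} is optimal, only its range of $p$. Without strong convexity, we have treated only the proportional regime and have given no rate.

\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\section*{Appendix}

Throughout, $n=n_w$. Unless $\hat s$ is mentioned, the estimator is computed from a Gaussian vector $s\sim N(m,\Omega)$ with $\Omega\succ0$, independent of $W$. The same $s$ is used in \eqref{eq:fp}. Lemma~\ref{l:s} transfers the results to $\hat s$.

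\section{Proofs for Section~\ref{sec:fp}}\label{a:fp}

In this section $f$ is any closed proper function such that $f-\mu\|\cdot\|^2/2$ is convex.

\subsection{The interpolating model}
Write $W=G\Sigma^{1/2}$, with $G$ standard Gaussian. Let $\Psi=M^{1/2}$, whose columns $\psi_j$ are unit vectors. Define
\[
F(\beta)=\Sigma^{1/2}\diag(\beta)\Psi,\quad \cA\beta=n^{-1/2}GF(\beta),\quad
\cS(Q)=\Psi(\Sigma\circ Q)\Psi,\quad \cS^*(P)=\Sigma\circ(\Psi P\Psi).
\]
Then $\cA$ maps $\R^p$ to $\R^{n\times p}$, and the quadratic term in \eqref{eq:est} is $\|\cA\beta\|^2/2$. The maps $\cS$ and $\cS^*$ are adjoint, and they are completely positive by the Schur product theorem. We have $F(\beta)^\top F(\beta')=\cS(\beta\beta'^\top)$ and, for $P,Q\succeq0$,
\begin{equation}\label{eq:basic}
\lambda_{\min}(\Sigma)\|\beta\|^2\le\|F(\beta)\|^2\le\kappa\|\beta\|^2,\qquad
\|\cS(Q)\|_\op\le\kappa\tr Q,\qquad \|\cS^*(P)\|_\op\le\kappa\|P\|_\op .
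\end{equation}
The last bound uses $\Sigma\circ A\preceq\kappa\,I\circ A$ for $A\succeq0$. Let $\cA_{ij}=\partial\cA/\partial G_{ij}$. The only nonzero row of $\cA_{ij}\beta$ is the $i$th, which equals $n^{-1/2}$ times row $j$ of $F(\beta)$. Also,
\begin{equation}\label{eq:Aij}
(\cA_{ij}^*V)_l=n^{-1/2}(\Sigma^{1/2})_{jl}(V\psi_l)_i,\qquad
\sum_{i,j}(\cA_{ij}^*V)(\cA_{ij}^*V)^\top=\cS^*(V^\top V)/n .
\end{equation}

A \emph{state} is a quadruple $\omega=(Q,P,J,T)$ of positive semidefinite $p\times p$ matrices. Put $\Gamma=\cS^*(T)$ and $\Lambda=\cS(J)/n$. Let $\xi\sim N(0,\cS^*(P)/n)$, and let $Y\in\R^{n\times p}$ have i.i.d.\ rows $N(0,\cS(Q)/n)$, with $G,s,\xi,Y$ independent. Fix $t,u\in[0,1]$. We assume that $\mu>0$, or else that $(t,u)=(0,1)$ and $\Gamma\succ0$. Define $(B,V)$ by
\begin{equation}\label{eq:sys}
s+u\xi\in\partial f(B)+t\cA^*V+u^2\Gamma B,\qquad V(I+u^2\Lambda)=t\cA B+uY .
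\end{equation}
Let $D$ be the operator $V\mapsto V(I+u^2\Lambda)^{-1}$, and let $H=u^2\Gamma+t^2\cA^*D\cA$. The unique solution has $B=\eta_H(s+u\xi-tu\cA^*DY)$. Since $\eta_H$ is Lipschitz and $s$ has a density, the following are defined almost surely:
\[
\hat J=\nabla_sB,\qquad K=tD\cA\hat J,\qquad \hat D=D-t^2D\cA\hat J\cA^*D,\qquad
\hat T_{kl}=\frac1n\sum_{i=1}^n\hat D_{ik,il}.
\]
We call the state \emph{consistent} if
\begin{equation}\label{eq:cons}
(Q,P,J,T)=(\E BB^\top,\ \E V^\top V,\ \E\hat J,\ \E\hat T),
\end{equation}
and we then define its \emph{value} as $\cU=\E\{\|V\|^2/2+f(B)-\ip{s,B}\}$.

At $(t,u)=(1,0)$ we have $B=\hat\beta$, and $\cU$ is the expected minimum in \eqref{eq:est}. At $(t,u)=(0,1)$, consistency forces $T=(I+\Lambda)^{-1}$, $V=YT$ and $P=T\cS(Q)T$. Then $\Psi T\Psi=N$ and $\cS^*(P)/n=\Xi$. So the consistent states at $(0,1)$ correspond exactly to the solutions of \eqref{eq:fp}, with $B=\beta^*$.

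\subsection{Supporting lemmas}

\begin{lemma}\label{l:der}
Almost surely, the following hold.
\begin{enumerate}
\item[(i)] $0\preceq\hat J\preceq(H+\mu I)^{-1}$, $K^*K\preceq\hat J$, and $0\preceq\hat D\preceq D\preceq I$.
\item[(ii)] Adding $a$ to $s$ and $b$ to $uY$ in \eqref{eq:sys} changes $(B,V)$ by $(\hat Ja-K^*b,\ Ka+\hat Db)$ to first order. The derivative $\partial_{ij}$ in $G_{ij}$ is given by this formula with $a=-t\cA_{ij}^*V$ and $b=t\cA_{ij}B$.
\item[(iii)] $n^{-1/2}\sum_i(\hat D\cA_{ij}B)_{ik}=(F(B)\hat T)_{jk}$. The matrix $\Theta_{jk}=n^{-1/2}\sum_i(K\cA_{ij}^*V)_{ik}$ satisfies $\|\Theta\|^2\le\kappa n^{-2}\|V\|^2\tr\hat J$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\eta_H$ is the gradient of a convex function, so $\hat J$ is symmetric. Monotonicity of $\partial f-\mu I$ gives $\hat J(H+\mu I)\hat J\preceq\hat J$. Together with $H\succeq t^2\cA^*D\cA$ and $D\preceq I$, this gives (i).

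The first claim in (ii) is the chain rule. For the second, the solution $(B',V')$ for another matrix $G'$ solves the system for $G$, perturbed by $a=-t(\cA'-\cA)^*V'$ and $b=t(\cA'-\cA)B'$. Now let $G'\to G$. This argument also shows that $(B,V)$ is locally Lipschitz with polynomially bounded derivatives, which justifies the Gaussian integrations by parts below.

The identity in (iii) is the definition of $\hat T$. By \eqref{eq:Aij}, $\Theta=n^{-1}\Sigma^{1/2}\Theta_0$ with $(\Theta_0)_{lk}=\sum_iK_{ik,l}(V\psi_l)_i$. Cauchy--Schwarz gives $\|\Theta_0\|\le\|K\|\|V\|$, and $\|K\|^2\le\tr\hat J$ by (i).
\end{proof}

The next lemma couples two consistent states so that convexity can be applied to them.

\begin{lemma}\label{l:comp}
Consider consistent states for $(t,u,f)$ and $(t',u',f')$. They can be realized with the same $(G,s)$, so that $(\xi,\xi')$ and the rows $(Y_i,Y_i')$ are Gaussian vectors, independent of each other and of $(G,s)$, with
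\[
\E\xi\xi'^\top=\cS^*(\E V^\top V')/n,\qquad \E Y_iY_i'^\top=\cS(\E BB'^\top)/n .
\]
Under this coupling,
\begin{equation}\label{eq:stein}
\E\ip{V,Y'}=u\,\E\ip{\Gamma B,B'},\qquad \E\ip{\xi',B}=u\,\E\ip{V\Lambda,V'} .
\end{equation}
Put $\alpha(B',V)=\E\ip{V,\cA B'}$ and $\gamma(B',V)=\E\ip{V,Y'}-\E\ip{\xi,B'}$. If $\E f(B')<\infty$, then
\begin{multline}\label{eq:comp}
\cU'-\cU\ge(t'-t)\alpha(B',V)+(u'-u)\gamma(B',V)+\E(f'-f)(B')\\
+\tfrac\mu2\E\|B-B'\|^2+\tfrac12\E\|V-V'\|^2 .
\end{multline}
The same statements hold with the two states exchanged.
\end{lemma}

\begin{proof}
Consider the pairs $(Q_\times,P_\times)$ for which
$\left(\begin{smallmatrix}Q&Q_\times\\Q_\times^\top&Q'\end{smallmatrix}\right)$ and
$\left(\begin{smallmatr}P&P_\times\\P_\times^\top&P'\end{smallmatrix}\right)$
are positive semidefinite. They form a nonempty compact convex set. By complete positivity, each pair defines a Gaussian coupling with cross-covariances $\cS^*(P_\times)/n$ and $\cS(Q_\times)/n$. The map $(Q_\times,P_\times)\mapsto(\E BB'^\top,\E V^\top V')$ is continuous, and it preserves the set by \eqref{eq:cons}. Brouwer's theorem gives the coupling.

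The variables $\xi$ and $Y$ enter $B$ only through a shift of $s$. After averaging over $s$, we may therefore integrate by parts in them even if their covariances are singular. By Lemma~\ref{l:der}(ii),
\[
\E\ip{V,Y'}=u\ip{T,\cS(Q_\times)}=u\ip{\Gamma,Q_\times},\qquad
\E\ip{\xi',B}=u\ip{J,\cS^*(P_\times)}/n=u\ip{\Lambda,P_\times}.
\]
This is \eqref{eq:stein}. The same computation proves \eqref{eq:stein} with the primes exchanged or removed.

Let $q=s+u\xi-t\cA^*V-u^2\Gamma B\in\partial f(B)$. These identities and \eqref{eq:sys} give
\begin{gather}
t'\alpha(B',V)+u'\gamma(B',V)=\E\ip{V,V'},\qquad t\alpha(B',V)+u\gamma(B',V)=\E\ip{s-q,B'},\notag\\
\E\|V\|^2=t\alpha(B,V)+u\gamma(B,V)=\E\ip{s-q,B}.\label{eq:energy}
\end{gather}
Hence $\cU'-\cU$ minus the first three terms on the right of \eqref{eq:comp} equals
\[
\tfrac12\E\|V-V'\|^2+\E\{f(B')-f(B)-\ip{q,B'-B}\}.
\]
The last expectation is at least $\frac\mu2\E\|B-B'\|^2$.
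\end{proof}

\begin{lemma}\label{l:exist}
Let $\mu>0$, and let $x_0$ minimize $f$. For every $(t,u)$ a consistent state exists. Every consistent state satisfies $\E\|B\|^2+\E\|V\|^2\le C(\kappa,\mu)(\E\|s\|^2+\|x_0\|^2)$.
\end{lemma}

\begin{proof}
We have $\ip{q,B-x_0}\ge\mu\|B-x_0\|^2$. With \eqref{eq:energy} this yields
\[
\E\|V\|^2+\mu\E\|B-x_0\|^2\le\E\ip{s,B-x_0}+t\,\E\ip{V,\cA x_0}+u^2\ip{\Gamma\,\E B,x_0}.
\]
Here $\E\|\cA x_0\|^2\le\kappa\|x_0\|^2$, and $\|\Gamma\|_\op\le\kappa$ because $T\preceq I$. The bound follows from Cauchy--Schwarz.

Let $\Phi(\omega)$ be the right side of \eqref{eq:cons}. It maps the cone of states into itself. It is continuous, because
\begin{equation}\label{eq:Jstein}
\E(\hat J\mid G,\xi,Y)=\E\{\Omega^{-1}(s-m)B^\top\mid G,\xi,Y\}.
\end{equation}
Suppose that $\omega=c\,\Phi(\omega)$ with $0<c\le1$. The model depends on $(u,\omega)$ only through $u^2\omega$, so $\omega/c$ is consistent for $(t,u\sqrt c)$. By the bound just proved and Lemma~\ref{l:der}(i), all such $\omega$ have norm less than some $L$. Apply Brouwer's theorem to $\omega\mapsto\Phi(\omega)\min\{1,L/\|\Phi(\omega)\|\}$ on the states of norm at most $L$. The fixed point has norm less than $L$, so it is a fixed point of $\Phi$.
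\end{proof}

For the rest of the Appendix, put $z=\Omega^{-1}(s-m)/n$.

\begin{lemma}\label{l:end}
Couple two consistent states at $(0,1)$, possibly with different penalties, as in Lemma~\ref{l:comp}. Then
\[
\|B-B'\|_{L^2}\le C(1+\|B\|_{L^2})(1+\|B'\|_{L^2})\|V-V'\|_{L^2},
\]
where $C$ depends only on upper bounds for $\kappa$, $1/\lambda_{\min}(\Sigma)$ and $\E\|z\|^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:Jstein}, $\Lambda=\E F(z)^\top F(B)$. Hence $\|T^{-1}\|_\op\le1+C\|B\|_{L^2}$ and $I-T=\Lambda T=\E F(z)^\top F(B)T$. The covariance of $(Y,Y')$ gives
\[
e:=\|V-V'\|_{L^2}=\|YT-Y'T'\|_{L^2}=\|F(B)T-F(B')T'\|_{L^2}.
\]
It follows that $\|T-T'\|\le Ce$. Now use \eqref{eq:basic} and
\begin{equation}\label{eq:split}
F(B-B')T=\{F(B)T-F(B')T'\}+F(B')(T'-T).
\end{equation}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fp}}
Existence is Lemma~\ref{l:exist}. Given two solutions, add \eqref{eq:comp} to its exchanged version. This gives $V=V'$, and so $B=B'$ by Lemma~\ref{l:end}. Thus $Q=Q'$, and $J=J'$ by \eqref{eq:Jstein}.\qed

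\section{Proofs for Sections~\ref{sec:nonasy} and~\ref{sec:block}}

\subsection{The interpolation}
In this subsection we assume Conditions~\ref{c:data} and~\ref{c:window}, $\mu>0$, and
\begin{equation}\label{eq:norm}
\E\|s\|^2\le C_0,\qquad \|\Omega\|_\op\le C_0/p,\qquad \|x_0\|\le C_0 .
\end{equation}
Constants depend only on $(\kappa,\mu,C_0)$. Put $\delta_w=\sqrt{p+n}/n$ and $\cE=\|B\|^2+\|V\|^2$. The variance of a random matrix means the sum of the variances of its entries.

\begin{lemma}\label{l:conc}
There is $n_0$ such that the following holds for $n\ge n_0$ and every consistent state. If $\phi$ is a locally Lipschitz matrix-valued function of $(B,V)$ with $\|\nabla\phi\|^2\le L^2(1+\cE)$, then
$\Var\phi\le CL^2(n^{-1}+\|\Omega\|_\op)$.
\end{lemma}

\begin{proof}
By smoothing we may take $\phi$ continuously differentiable. Regard $(B,V)$ as a function of $G$ and of standard Gaussian variables that generate $s$, $\xi$ and $Y$. Let $\ell$ be the operator norm of its derivative. A change of $G$ of unit norm corresponds in Lemma~\ref{l:der}(ii) to $\|a\|^2+\|b\|^2\le\kappa\cE/n$. By \eqref{eq:basic} and Lemma~\ref{l:exist}, the covariances of $\xi$ and $Y$ have operator norm at most $C/n$. So Lemma~\ref{l:der}(i) gives
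\[
\ell^2\le C\{(1+\cE)/n+\|\Omega\|_\op\}.
\]
The Gaussian Poincar\'e inequality gives $\Var\cE\le4\E\ell^2\cE\le C+C\E\cE^2/n$. Since $\E\cE\le C$ and $\E\cE^2<\infty$, we obtain $\E\cE^2\le C$ for $n\ge n_0$. A second application gives $\Var\phi\le L^2\E\ell^2(1+\cE)$, which proves the claim.
\end{proof}

Write $\cU_1(f)$ and $\cU_0(f)$ for the values at $(t,u)=(1,0)$ and $(0,1)$.

\begin{lemma}\label{l:value}
For $n\ge n_0$, $|\cU_1(f)-\cU_0(f)|\le C\delta_w$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Differentiability.}
For each $\theta\in[0,\pi/2]$, choose a consistent state at $(t,u)=(\sin\theta,\cos\theta)$, with value $\cU(\theta)$. Fix $\theta$, and couple its state with the one at $\theta'$. By \eqref{eq:stein} and Cauchy--Schwarz, $\alpha$ and $\gamma$ change by at most $L\|B-B'\|_{L^2}$ when $(B,V)$ is replaced by $(B',V)$. They change by at most $L\|V-V'\|_{L^2}$ when it is replaced by $(B,V')$. Here $L<\infty$ does not depend on $\theta'$. The quadratic terms in \eqref{eq:comp} and in its exchanged version absorb these changes, so
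\[
\cU(\theta')-\cU(\theta)=(t'-t)\alpha(B,V)+(u'-u)\gamma(B,V)+O(|\theta'-\theta|^2).
\]
Thus $\cU$ is differentiable everywhere, with $d\cU/d\theta=u\alpha(B,V)-t\gamma(B,V)$.

\textbf{Step 2: The derivative.}
By \eqref{eq:stein}, $\gamma(B,V)=u\{\ip{T,\cS(Q)}-\ip{J,\cS^*(P)}/n\}$. Integration by parts in $G$, Lemma~\ref{l:der} and \eqref{eq:Aij} give
\[
\alpha(B,V)=\sum_{i,j}\E\,\partial_{ij}\ip{V,\cA_{ij}B}
=t\,\E\Big\{\ip{\hat T,\cS(BB^\top)}-\frac{\ip{\hat J,\cS^*(V^\top V)}}n-2\ip{F(B),\Theta}\Big\}.
\]
Therefore $d\cU/d\theta=tu(\mathrm I-\mathrm{II}-2\,\mathrm{III})$, where, with $T_0=(I+u^2\Lambda)^{-1}$,
\begin{gather*}
\mathrm I=\E\ip{\hat T-T_0,\ \cS(BB^\top)-\cS(Q)},\qquad
\mathrm{II}=n^{-1}\E\ip{\hat J,\ \cS^*(V^\top V)-\cS^*(P)},\\
\mathrm{III}=\E\ip{F(B),\Theta}.
\end{gather*}
Subtracting the deterministic matrix $T_0$ in $\mathrm I$ is allowed because the second factor is centered.

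\textbf{Step 3: The three terms.}
The operator $D-\hat D$ has rank at most $p$ and operator norm at most one. Hence $\|\hat T-T_0\|^2\le\|D-\hat D\|^2/n\le p/n$. Since $F(e_j)=\Sigma^{1/2}e_j\psi_j^\top$,
\[
\|\nabla_B\cS(BB^\top)\|^2\le4\sum_j\|F(e_j)^\top F(B)\|^2=4\|\Sigma^{1/2}F(B)\|^2\le4\kappa^2\|B\|^2 .
\]
Lemma~\ref{l:conc} gives $|\mathrm I|\le C\{(p/n)(1/n+1/p)\}^{1/2}=C\delta_w$.

The entries of $\cS^*(V^\top V)$ are $\Sigma_{jk}\ip{V\psi_j,V\psi_k}$. So, by Condition~\ref{c:window},
\[
\|\nabla_V\cS^*(V^\top V)\|^2\le4\sum_{j,k}\Sigma_{jk}^2\|V\psi_j\|^2\le4\kappa^2\|M\|_\op\|V\|^2\le4\kappa^3n\|V\|^2 .
\]
With $\|\hat J\|\le\sqrt p/\mu$, Lemma~\ref{l:conc} gives $|\mathrm{II}|\le C\delta_w$. Finally, $|\mathrm{III}|\le C\sqrt p/n$ by Lemma~\ref{l:der}(iii). The mean value theorem completes the proof.
\end{proof}

We pass from values to laws by adding a transport potential to the penalty.

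\begin{lemma}\label{l:W2}
If $f$ also satisfies Condition~\ref{c:pen}, then $\cW_2^2(\hat\beta,\beta^*)\le C\delta_w$.
\end{lemma}

\begin{proof}
For $n<n_0$ this follows from Lemma~\ref{l:exist}. Let $n\ge n_0$, and let $(x,y)$ be an optimal coupling of the laws of $\hat\beta$ and $\beta^*$. By the Knott--Smith theorem \cite[Theorem~2.12]{Vil}, there is a closed proper convex function $\chi$ with $y\in\partial\chi(x)$ almost surely. Thus $\chi(x)+\chi^*(y)=\ip{x,y}$, and both terms are integrable because both functions have affine minorants. Put
\[
f'=f+\tfrac\mu2\big(\chi-\tfrac12\|\cdot\|^2\big),
\]
which is closed and $\mu/2$-strongly convex.

We first check \eqref{eq:norm} for $f'$. Comparison with $\beta=0$ gives $f(\hat\beta)\le\ip{s,\hat\beta}$, so $\E\{f(x)+\|x\|^2+\|y\|^2\}\le C$. Choose a realization $(\bar x,\bar y)$ with $\bar y\in\partial\chi(\bar x)$ at which this sum is at most $C$. Since $f\ge\mu\|\cdot\|^2/2$,
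\[
f'(\beta)-f'(\bar x)\ge\tfrac\mu4\|\beta\|^2+\tfrac\mu2\ip{\bar y,\beta-\bar x}-f(\bar x).
\]
Hence the minimizer of $f'$ has norm at most $C$, and Lemma~\ref{l:value} applies to $f'$.

Evaluating the objective for $f'$ at $\hat\beta$ gives
\[
\cU_1(f')-\cU_1(f)\le\tfrac\mu2\E\{\chi(x)-\|x\|^2/2\}.
\]
At $(0,1)$, apply \eqref{eq:comp}, noting that $\E f(B')<\infty$ because $\cU_0(f')$ is finite. This gives
\[
\cU_0(f')-\cU_0(f)\ge\tfrac\mu2\E\big\{\chi(B')-\tfrac12\|B'\|^2+\tfrac12\|B-B'\|^2\big\}
\ge\tfrac\mu2\E\{\|y\|^2/2-\chi^*(y)\},
\]
since $B$ has the law of $y$. Subtracting the two displays and using Lemma~\ref{l:value} twice, we obtain $\frac\mu4\E\|x-y\|^2\le C\delta_w$.
\end{proof}

\subsection{The summary statistics}
From here on, $m=\Sigma_x\beta_0$ and $\Omega=\sigma_y^2\Sigma_x/n_x$.

\begin{lemma}\label{l:s}
There is a coupling, independent of $W$, with $\E\|\hat s-s\|^2\le4\kappa r^2/n_x$. Under Condition~\ref{c:prop}, if $\PP\{(s,W)\in\mathcal B_p\}\to0$, then $\PP\{(\hat s,W)\in\mathcal B_p\}\to0$.
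\end{lemma}

\begin{proof}
Write $\Sigma_x^{1/2}\beta_0=b\,e$, where $b\ge0$ and $e$ is a unit vector. Let $v=X\Sigma_x^{-1/2}e\sim N(0,I_{n_x})$, so that $y=bv+\epsilon$. Conditioning on $v$, we can write
\[
\Sigma_x^{-1/2}\hat s=\frac{\ip{v,y}}{n_x}e+\frac{\|y\|}{n_x}(I-ee^\top)\zeta,\qquad
\Sigma_x^{-1/2}s=be+\frac{\sigma_y}{\sqrt{n_x}}\zeta,
\]
with $\zeta\sim N(0,I_p)$ independent of $v$. Put $U=(\ip{v,y}-n_xb)/(\sigma_y\sqrt{n_x})$ and $c=\|y\|^2/(n_x\sigma_y^2)$. Direct computation gives $\E U^2\le2$ and $\E(c-1)^2\le4/n_x$. The first claim follows, since $|\sqrt c-1|\le|c-1|$.

For the second claim, let $\pi(x)$ be the conditional probability of $\{(s,W)\in\mathcal B_p\}$ given $\ip{e,\zeta}=x$. By assumption, $\pi\to0$ in $L^1$ of the standard Gaussian measure. The variable $\ip{v,y}$ is a sum of $b\chi^2_{n_x-1}$ and an independent term, and $b\asymp\sigma_y$. So $U$ has a uniformly bounded density. It is also tight, and therefore $\E\pi(U)\to0$. The likelihood ratio of $N(0,cI_{p-1})$ to $N(0,I_{p-1})$ has second moment $\{1-(c-1)^2\}^{-(p-1)/2}$. For fixed $L$ and large $p$, this is bounded on $\{|c-1|\le L/\sqrt{n_x}\}$. Cauchy--Schwarz, applied given $v$, yields
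\[
\PP\{(\hat s,W)\in\mathcal B_p\}\le4/L^2+C_L\,\E\pi(U)^{1/2}.
\]
Let $p\to\infty$, and then $L\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}
Replace $s$ by $s/r$ and $f$ by $f(r\,\cdot)/r^2$. This preserves $\mu$ and divides both estimators by $r$. Afterwards $\E\|s\|^2\le\kappa$ and $\|\Omega\|_\op\le\kappa/\max(p,n_x)$, so \eqref{eq:norm} holds. The estimator is $\mu^{-1}$-Lipschitz in the summary statistics, so Lemmas~\ref{l:W2} and~\ref{l:s} give the first bound. For the second, take an optimal coupling and use
\[
\E|\phi(\hat\beta)-\E\phi(\beta^*)|\le C\,\cW_2(\hat\beta,\beta^*)+\{\Var\phi(\beta^*)\}^{1/2}
\]
with Lemma~\ref{l:conc}. For $n<n_0$, the second moment bounds suffice.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
Take $\Sigma=\Sigma_x=I$ and a block mask with blocks $b=0,\dots,n$, each of size $n+1$. Write block $b$ of $\beta$ as $(x_b,y_b)\in\R\times\R^n$, and block $b$ of $W$ as $(w_b,W_b)$. Let $f(\beta)=\|\beta\|^2/2$ if
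\[
|x_0|\le1/4\quad\text{and}\quad y_0=(x_1,\dots,x_n),
\]
and let $f=\infty$ otherwise. Let $\epsilon=0$, and let $\beta_0$ be the unit vector of the coordinate $x_0$. The functional $v(\beta)=(\sum_{b\ge1}\Var\|y_b\|)^{1/2}$ of the law of $\beta$ is $1$-Lipschitz in $\cW_2$. It suffices to show that $v(\beta^*)\to0$ and $\liminf v(\hat\beta)>0$.

The matrix $N$ is symmetric, and its rows agree within each block. So $\Gamma$ and $\Xi$ are diagonal and constant on blocks. For $b\ge1$, the coordinates of $y_b^*$ are therefore i.i.d.\ centered Gaussian, and $\Var\|y_b^*\|\le\E\|y_b^*\|^2/n$. Thus $v(\beta^*)^2\le C/n$.

Since $\E\|\hat s-\beta_0\|^2\to0$, we may replace $\hat s$ by $\beta_0$ in \eqref{eq:est}. Put $S_b=W_b^\top W_b/n$. For $b\ge1$, minimizing over $y_b$ gives $y_b=-x_bu_b$, where $u_b=(I+S_b)^{-1}W_b^\top w_b/n$. This leaves a term $d_bx_b^2/2$ with $1\le d_b\le1+\|w_b\|^2/n$. Minimizing next over $y_0$ gives
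\[
y_0=-x_0H^{-1}W_0^\top w_0/n,\qquad H=I+S_0+\diag(d_1,\dots,d_n).
\]
What remains is $d_0x_0^2/2-x_0$ with $1\le d_0\le1+\|w_0\|^2/n$. So $x_0=1/4$ outside an event of exponentially small probability. Up to an error $o(1)$ in $v(\hat\beta)$, we may thus replace $\|y_b\|$ by $\rho_b=\|u_b\|\,|(H^{-1}W_0^\top w_0)_b|/(4n)$. Given everything except $w_0$, this is the absolute value of a centered Gaussian variable. Hence
\[
\sum_{b\ge1}\Var\rho_b\ge\frac{1-2/\pi}{16n}\,\E\sum_{b\ge1}\|u_b\|^2(H^{-1}S_0H^{-1})_{bb}.
\]
With probability tending to one, $\tr S_0\ge n/2$, and for all $b$ we have $\|S_b\|_\op\le5$, $\|w_b\|^2\le3n$ and $\|W_b^\top w_b\|\ge n/2$. Then $\|u_b\|\ge1/12$ and $\|H\|_\op\le10$, so the right side is bounded away from zero.\qed

\subsection{Proof of Corollary~\ref{cor:block}}
At $t=0$, the map $\Phi$ of Lemma~\ref{l:exist} preserves the closed convex cone of states with block diagonal $J$ and $T$. The same proof then gives a consistent state in this cone, and it is the only one by Proposition~\ref{prop:fp}. Substitution in \eqref{eq:N} gives \eqref{eq:block}.

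Put $r_b^2=\|m_b\|^2+\sigma_y^2p_b/n_x$, where $p_b\le\kappa n$ is the size of block $b$. Then $\sum_br_b^2\le\kappa r^2$. On any one or two blocks, $\hat\beta$ is the estimator of the problem restricted to those blocks. By \eqref{eq:block}, the restriction of $\beta^*$ is the Gaussian model of that problem. After rescaling, Lemmas~\ref{l:exist} and~\ref{l:W2} give
\begin{gather*}
\|\E\hat\beta_b-\E\beta_b^*\|^2\le Cn^{-1/2}r_b^2,\\
\big|\E\hat\beta_b^\top(\Sigma_x)_{bc}\hat\beta_c-\E\beta_b^{*\top}(\Sigma_x)_{bc}\beta_c^*\big|
\le Cn^{-1/4}\|(\Sigma_x)_{bc}\|_\op(r_b^2+r_c^2).
\end{gather*}
Summing yields $|\E\phi(\hat\beta)-\E\phi(\beta^*)|\le Cr^2n^{-1/4}$ for both functions $\phi$. We may assume $n\ge n_0$. Lemma~\ref{l:conc}, applied to the full problem at $(1,0)$, then gives $\Var\phi(\hat\beta)\le Cr^4(1/n+1/n_x)$. Finally, Lemma~\ref{l:s} replaces $s$ by $\hat s$ at a cost $Cr^2n_x^{-1/2}$.\qed

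\section{Proofs for Section~\ref{sec:L1}}

In the first three subsections Condition~\ref{c:prop} holds. The eigenvalues of $\Omega$ are then of order $1/n$, and $\E\|z\|^2\le C$. We use only the convexity of $f$, and put $f_\nu=f+\nu\|\cdot\|^2/2$. Let $\hat\beta_\nu$, $\beta_\nu^*$ and $\varrho_\nu$ refer to $f_\nu$, so that $\varrho_0=\varrho$. We show that the ridge term can be removed uniformly in $p$, first in the Gaussian model and then in \eqref{eq:est}.

\subsection{Removing the ridge term from the fixed point}

\begin{lemma}\label{l:path}
Let $R<\infty$.
\begin{enumerate}
\item[(i)] If $\varrho\le R$, then $\varrho_\mu\le R$ and $\cW_2(\beta_\mu^*,\beta^*)\le C(\kappa,R)\sqrt\mu$ for all $\mu>0$.
\item[(ii)] There is $\mu_0=\mu_0(\kappa,R)>0$ such that $\varrho_{\mu_0}\le R$ implies $\varrho\le R+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $0\le\nu<\mu$, where $\nu=0$ is allowed if $\varrho<\infty$. Couple the two solutions as in Lemma~\ref{l:comp}, and put $d=\|B-B'\|_{L^2}$ and $e=\|V-V'\|_{L^2}$. Adding \eqref{eq:comp} to its exchanged version gives
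\[
2e^2+(\mu+\nu)d^2\le(\mu-\nu)(\varrho_\nu^2-\varrho_\mu^2).
\]
Thus $\varrho_\mu\le\varrho_\nu$, and Lemma~\ref{l:end} gives
\begin{equation}\label{eq:path}
\varrho_\nu-\varrho_\mu\le d\le C(1+\varrho_\nu)^3\sqrt\mu .
\end{equation}
This proves (i).

Since $d\ge\varrho_\nu-\varrho_\mu$, the first display also gives $\nu\varrho_\nu\le\mu\varrho_\mu$. So $\nu\mapsto\varrho_\nu$ is continuous on $(0,\infty)$. Choose $\mu_0$ with $C(R+2)^3\sqrt{\mu_0}<1$. If $\varrho_{\mu_0}\le R$, then \eqref{eq:path} rules out $\varrho_\nu=R+1$ for $0<\nu<\mu_0$. Hence $\varrho_\nu<R+1$ for all such $\nu$. With $p$ fixed, the solutions $(Q_\nu,J_\nu)$ are then bounded, by \eqref{eq:Jstein}. The right side of \eqref{eq:fp} is continuous in $(\nu,Q,J)$ up to $\nu=0$, because $\Gamma\succ0$. So any limit point as $\nu\downarrow0$ solves \eqref{eq:fp} for $f$.
\end{proof}

\subsection{Removing the ridge term from the estimator}
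The next lemma is the counterpart of Lemma~\ref{l:end} for the estimator. It rests on the fact that the noise in $s$ bounds $\E\tr\hat J$ without any strong convexity.

\begin{lemma}\label{l:hidden}
Fix $R$. For $\nu>0$, let $B_\nu$ minimize \eqref{eq:est} with penalty $f_\nu$ over the ball $\|\beta\|\le R$. There is $C=C(\kappa,R)$ such that, for all $0<\nu<\mu$ and $x>0$,
\[
\PP(\|B_\nu-B_\mu\|>x)\le C/n+C(\mu+1/n)/x^2 .
\]
\end{lemma}

\begin{proof}
We use the following consequence of the second-order Stein formula \cite{BZ}. If $\zeta\sim N(0,I_d)$, and $\varphi:\R^d\to\R^d$ and its weak derivative are square integrable at $\zeta$, then
\begin{equation}\label{eq:SOS}
\E\{\ip{\zeta,\varphi(\zeta)}-\operatorname{div}\varphi(\zeta)\}^2\le\E\|\varphi(\zeta)\|^2+\E\|\nabla\varphi(\zeta)\|^2 .
\end{equation}
We apply Lemma~\ref{l:der} at $(1,0)$, with the constraint included in the penalty. There $D=I$ and $V=\cA B$. Symbols without a subscript refer to either $\nu$ or $\mu$. For a large constant $C_1$, the event $\mathcal G=\{\|z\|\le C_1,\ \|G\|_\op^2\le C_1n\}$ has probability at least $1-C/n$. We write $O_2(a)$ for a random matrix $U$ with $\E\|U\|^21_{\mathcal G}\le Ca^2$.

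\textbf{Step 1: Bounds that are uniform in the ridge parameter.}
The variable $w=\|G\|_\op^2/n$ has bounded moments, and $\|V\|^2\le\kappa R^2w$. By \eqref{eq:Jstein},
\[
\E(\|K\|^2\mid G)\le\E(\tr\hat J\mid G)=n\,\E(\ip{z,B}\mid G)\le Cn .
\]
Lemma~\ref{l:der}, \eqref{eq:basic} and \eqref{eq:Aij} then give
\[
\E\|\Theta\|^2\le C/n,\qquad
\E\|\nabla_GV\|^2\le2\E\|F(B)\|^2+2\kappa\,\E\|K\|^2\|V\|^2/n\le C .
\]
Monotonicity of the subdifferential gives $\|V_\nu-V_\mu\|^2\le(\mu-\nu)\ip{B_\mu,B_\nu-B_\mu}\le\mu R^2$.

\textbf{Step 2: Integration by parts in $s$.}
Column $k$ of $\cA\beta$ is $A_k\beta$, where $A_k=n^{-1/2}W\diag(\psi_k)$. Since $M$ has unit diagonal, $\sum_kA_kA_k^\top=WW^\top/n$. Write $s=m+\Omega^{1/2}\zeta$, and put $\varphi_{kl}=n^{-1}\Omega^{-1/2}A_k^\top Ve_l$. Then
\[
\ip{\zeta,\varphi_{kl}}=\{(\cA z)^\top V\}_{kl},\qquad
\operatorname{div}_\zeta\varphi_{kl}=n^{-1}\tr(A_l\hat JA_k^\top)=(I-\hat T)_{kl},
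\]
and
\[
\sum_{k,l}\big(\|\varphi_{kl}\|^2+\|\nabla_\zeta\varphi_{kl}\|^2\big)
\le\kappa w\,n^{-2}\|\Omega^{-1}\|_\op\big(\|V\|^2+\|\Omega\|_\op\|K\|^2\big).
\]
The right side has expectation at most $C/n$. Applying \eqref{eq:SOS} given $G$, we obtain
\begin{equation}\label{eq:T1}
(\cA z)^\top V=I-\hat T+O_2(n^{-1/2}).
\end{equation}
In particular, $\hat T_\nu-\hat T_\mu=O_2(\sqrt\mu+n^{-1/2})$.

\textbf{Step 3: Integration by parts in $G$.}
For an $n\times p$ matrix function $U$ of $G$, put $\Delta(U)_{jk}=n^{-1/2}\sum_i(G_{ij}U_{ik}-\partial_{ij}U_{ik})$. For a fixed $p\times p$ matrix $Z$,
\begin{equation}\label{eq:SOS2}
\E\|Z^\top\Delta(U)\|^2\le n^{-1}\big(\|Z\|^2\,\E\|U\|^2+\|Z\|_\op^2\,\E\|\nabla_GU\|^2\big).
\end{equation}
Indeed, let $o_j$ be the left singular vectors of $Z$. Apply \eqref{eq:SOS} to $\zeta=Go_j$ and $\varphi=Ue_k$, given the other vectors $Go_{j'}$. Then multiply by the squared singular values and sum over $j$ and $k$. By Lemma~\ref{l:der}(ii) and (iii),
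\begin{equation}\label{eq:Delta}
\Delta(V)=n^{-1/2}G^\top V-F(B)\hat T+\Theta .
\end{equation}

Apply \eqref{eq:SOS2} given $s$, with $U=V$ and $Z=F(z)1\{\|z\|\le C_1\}$. Together with \eqref{eq:Delta}, this gives $(\cA z)^\top V=F(z)^\top F(B)\hat T+O_2(n^{-1/2})$. Comparing with \eqref{eq:T1},
\[
\{I+F(z)^\top F(B)\}\hat T=I+O_2(n^{-1/2}).
\]
On $\mathcal G$ the first factor has bounded operator norm. By Markov's inequality, $\|\hat T^{-1}\|_\op\le C$ with probability at least $1-C/n$.

Next apply \eqref{eq:SOS2} with $U=V_\nu-V_\mu$ and $Z=I$. By Step~1 and \eqref{eq:Delta},
\[
F(B_\nu)\hat T_\nu-F(B_\mu)\hat T_\mu=O_2(\sqrt\mu+n^{-1/2}).
\]
The identity \eqref{eq:split} and Step~2 now give $F(B_\nu-B_\mu)\hat T_\nu=O_2(\sqrt\mu+n^{-1/2})$. The lemma follows from the bound on $\hat T_\nu^{-1}$, \eqref{eq:basic} and Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}
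By Lemma~\ref{l:s}, we may work with the Gaussian vector $s$. For each fixed $\mu>0$, Lemmas~\ref{l:conc} and~\ref{l:W2} give
\begin{equation}\label{eq:fixedmu}
\phi_p(\hat\beta_\mu)\Papprox\E\phi_p(\beta_\mu^*),\qquad \|\hat\beta_\mu\|\Papprox\varrho_\mu .
\end{equation}
Given $W$, the set of minimizers of \eqref{eq:est} is the subdifferential at $s$ of a convex function. Since $s$ has a density, this set almost surely has at most one element. The same holds for the problem restricted to a ball.

(a) Suppose that $\varrho\le R$, and let $\tilde\beta$ minimize \eqref{eq:est} over the ball of radius $R+2$. The restricted minimizers $B_\nu$ converge to $\tilde\beta$ as $\nu\downarrow0$. By Lemma~\ref{l:path}(i) and \eqref{eq:fixedmu}, with probability tending to one $\|\hat\beta_\mu\|\le R+1$, and then $B_\mu=\hat\beta_\mu$. So Lemma~\ref{l:hidden} and Fatou's lemma give
\[
\limsup_{p\to\infty}\PP(\|\tilde\beta-\hat\beta_\mu\|>x)\le C\mu/x^2\qquad\text{for all }\mu,x>0 .
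\]
Taking $x=1/2$ and letting $\mu\downarrow0$ shows that $\|\tilde\beta\|<R+2$ with probability tending to one. On that event $\tilde\beta$ is the unique global minimizer. Moreover, when $\|\hat\beta_\mu\|\le R+1$, Lemma~\ref{l:path}(i) gives
\[
|\phi_p(\tilde\beta)-\E\phi_p(\beta^*)|\le C\|\tilde\beta-\hat\beta_\mu\|+|\phi_p(\hat\beta_\mu)-\E\phi_p(\beta_\mu^*)|+C\sqrt\mu .
\]
Let $p\to\infty$, and then $\mu\downarrow0$.

(b) Fix $R$ and put $\mu=\mu_0(\kappa,R+1)$. For large $p$ we have $\varrho>R+2$, so $\varrho_\mu>R+1$ by Lemma~\ref{l:path}(ii). By \eqref{eq:fixedmu}, $\|\hat\beta_\mu\|>R$ with probability tending to one. Every minimizer of \eqref{eq:est} has norm at least $\|\hat\beta_\mu\|$, as one sees by adding the two optimality inequalities.\qed

\subsection{Proof of Proposition~\ref{prop:critical}}
Let $d(x)$ be the distance, in the norm $\|\cdot\|_{\Sigma^{-1}}$, from $x$ to the cube $\{v:\|v\|_\infty\le\lambda/\sqrt p\}$. The convex conjugate of $\|\cdot\|_\Sigma^2/2+f$ is $d^2/2$. Hence $\eta_\Sigma=\nabla(d^2/2)$ and $\|\eta_\Sigma\|_\Sigma=d$. By homogeneity, $\eta_{a\Sigma}=\eta_\Sigma/a$. The function $g$ is the $L^2$ norm of a nonnegative convex function of $\tau$, so it is convex. It is also even and continuously differentiable, and $g(0)>0$.

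For $M=\one\one^\top$, \eqref{eq:N} gives $\Gamma=a\Sigma$ and $\Xi=\tau^2\Sigma$, with $1/a=1+\tr(\Sigma J)/n$ and $\tau^2=a^2\tr(\Sigma Q)/n$. For the resulting $\beta^*$, the definition of $g$ and integration by parts in $Z$ give
\[
\E\|\beta^*\|_\Sigma^2=g(\tau)^2/a^2,\qquad
\tau\,\E\tr(\Sigma\nabla\eta_\Gamma)=g(\tau)g'(\tau)/a .
\]
So \eqref{eq:fp} is equivalent to \eqref{eq:scalar}. The latter asks for a root of the convex function $g(\tau)-\sqrt n\,\tau$ at which the slope is negative. This function is positive at zero. Such a root therefore exists if and only if the function takes a negative value, that is, if and only if $n>n_c(\lambda)$.

Suppose that $g(\tau_1)<\sqrt n\,\tau_1$. Then $\tau_1>\tau$, and by convexity
\[
g'(\tau)\le\frac{g(\tau_1)-\sqrt n\,\tau}{\tau_1-\tau}\le\frac{g(\tau_1)}{\tau_1}.
\]
Thus $a\ge1-\sqrt{n_c/n}$. Convexity also gives $g(0)\ge g(\tau)-\tau g'(\tau)=a\,g(\tau)$. Hence
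\[
(\E\|\beta^*\|_\Sigma^2)^{1/2}\le g(0)\big(1-\sqrt{n_c/n}\big)^{-2}.
\]
Since $g(0)^2\le\E\|s\|_{\Sigma^{-1}}^2$, this proves the claims about Theorem~\ref{thm:convex}.

Finally, put $v(\tau)^2=\E\|s\|_{\Sigma^{-1}}^2+p\tau^2$. The cube contains $0$ and lies in the ball of radius $\lambda/\lambda_{\min}(\Sigma)^{1/2}$ for the norm $\|\cdot\|_{\Sigma^{-1}}$. As $v(\tau)^2\ge\sigma_y^2p/n_x$, we obtain $(1-\lambda/\lambda_0)v(\tau)\le g(\tau)\le v(\tau)$. The bounds on $n_c(\lambda)$ follow from $\inf_{\tau>0}v(\tau)^2/\tau^2=p$.\qed

\end{document}
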